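# THE ORACLE COMPLEXITY OF BREGMAN RETRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bregman retraction sends a point $x$ into a closed convex set $C$ without increasing its Bregman distance from any point of $C$. We determine how cheap such an operator can be when $C\subset\mathbb R^J$, $J\ge2$, contains the unit ball and is given by a separation oracle. Suppose the distance is Euclidean, $\|x\|=\kappa\ge2$, and $x$ is at distance at least $\delta$ from $C$, where $0<\delta\le1/16$. Then evaluating a retraction whose modulus is at least $1-\varepsilon$ times that of the projection takes
$$\Theta\Big(J\ln\Big(1+\frac{\kappa^2}{\varepsilon J}\Big)+\ln\ln\frac1\delta\Big)$$
queries in the worst case. The lower bound holds for randomized algorithms. With $\varepsilon=1$, it holds for every Bregman retraction, whatever its modulus. The upper bound is deterministic, and its output satisfies the retraction inequality exactly. The same formula holds for Legendre functions whose conjugate has open domain, provided that the Hessian at $x$ is positive definite and defines the norm, and that $C$ is sufficiently close to $x$.

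**Key words.** Bregman distance, Bregman retraction, center of gravity method, convex feasibility problem, Fejér monotonicity, lower bound, separation oracle

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Standing assumptions, problem statement, and earlier work

Throughout,

$$X\text{ is a Euclidean space of dimension }J\ge2\text{ with closed unit ball }B,\tag{1.1}$$

$$f\colon X\to\left]-\infty,+\infty\right]\text{ is a closed convex Legendre function and }\operatorname{dom}f^*\text{ is open.}\tag{1.2}$$

We write $U=\operatorname{int}\operatorname{dom}f$ and $D(y,z)=f(y)-f(z)-\langle y-z,\nabla f(z)\rangle$ for $z\in U$. The function $\frac12\|\cdot\|^2$ is called the *energy*. Unless stated otherwise,

$$C\text{ is a closed convex set with }B\subset C\text{ and }C\cap U\ne\varnothing.\tag{1.3}$$

The orthogonal projection onto $C$ is $P_C$, and $d_C(x)=\|x-P_Cx\|$.

Bauschke and Combettes [1] proved that the method of Bregman projections for convex feasibility problems still converges when the projections are replaced by *Bregman retractions* (Definition 2.2). Such an operator assigns to $x\in U$ a point $z$ with

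$$z\in C\cap U\quad\text{and}\quad(\forall c\in C\cap U)\quad D(c,z)+\mu(c,x)\le D(c,x),\tag{1.4}$$

where $\mu\ge0$ is its *modulus*. One attraction of this notion is that a retraction may be easier to evaluate than a projection. Example 3.8 and Remark 3.9 of [1] discuss a normalization map that Polyak [14] proposed for this reason, and show that it is a Bregman retraction for the entropy but not for the energy. Since all retractions in one iteration should come from the same $f$ [1, Remark 4.3], we fix $f$ and ask how much the freedom in (1.4) can save.

We measure cost by calls to a *separation oracle*. This is a map which, given $y\in X$, either confirms that $y\in C$ or, if $y\notin C$, returns a unit vector $a$ such that $C$ lies in the *cut*

$$\{w\in X:\langle a,w\rangle\le\langle a,y\rangle\}.\tag{1.5}$$

An algorithm knows $f$, $x$, and the inclusion $B\subset C$. It must work with every separation oracle for $C$, and only its queries are counted. A feasible point, the origin, is available for free, so the whole difficulty lies in the inequality in (1.4). For $\kappa\ge2$, $\varepsilon\in\left]0,1\right]$, and $\delta\in\left]0,1/16\right]$, put

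$$K=\frac{\kappa^2}{\varepsilon}\quad\text{and}\quad\Phi=J\ln\Big(1+\frac KJ\Big)+\ln\ln\frac1\delta.\tag{1.6}$$

Our main result, Theorem 4.1, concerns retractions whose modulus is at least $1-\varepsilon$ times that of the backward Bregman projection. For the energy, their cost is $\Phi$ up to absolute constants, where $\kappa=\|x\|$ and $d_C(x)\ge\delta$. The same is true when $\nabla^2f(x)=\operatorname{Id}$ and $C$ is sufficiently close to $x$.

The closest earlier work we know is that of Garber and Kretzu [3]. With a separation oracle, they find a point of $C$ that satisfies the Euclidean inequality in (1.4) only for $c$ in a shrunken set $(1-\rho)C$. With a linear optimization oracle, they obtain the inequality on all of $C$, but at a point that is only near $C$. Both bounds deteriorate as the tolerance tends to zero. The gauge projections used by Mhammedi [8] are cheap, but they need not satisfy the inequality. For a polyhedron with nonempty interior and known facets, the reflection method of Motzkin and Schoenberg [9] achieves (1.4) for the energy, with $\mu=0$, in finitely many steps. We know of no earlier query bound, upper or lower, for the exact problem (1.4). For the oracle complexity of finding a feasible point, see [11] and the recent preprint [13].

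Several of our tools are classical. The upper bound uses projections onto outer approximations, as in Haugazeau's method [4], and shrinks the set, as in [3]. It also uses the center of gravity method [6, 12], with a cooling schedule in the spirit of [5]. That cutting plane methods can produce certificates is the theme of [10]. Here a Gaussian centroid is its own certificate (Lemma 2.5). The lower bound adapts the nested functions of Nemirovsky and Yudin [11], with random signs as in [2].

Section 2 collects preliminary results. The algorithms and the hard instances are constructed in Section 3. Section 4 contains the main result, and Section 5 draws consequences.

## 2. Preliminary results

**Fact 2.1** (see [1, Proposition 2.2 and Fact 2.3] and [15, Theorem 26.5]).

(i) *$D$ is continuous on $U^2$ and vanishes there exactly on the diagonal. For $c\in U$ and $\alpha\in\mathbb R$, the set $\{y\in U:D(c,y)\le\alpha\}$ is compact.*

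(ii) *Let $Q$ be a closed convex set that meets $U$, and let $x\in U$. Then $D(\cdot,x)$ has a unique minimizer $z=\overleftarrow P_Qx$ over $Q$, the backward Bregman projection. It lies in $U$, depends continuously on $x$, and satisfies, for all $c\in Q$,*
$$\langle\nabla f(x)-\nabla f(z),c-z\rangle\le0\quad\text{and}\quad D(c,z)+D(z,x)\le D(c,x).$$

(iii) *$\nabla f\colon U\to\operatorname{dom}f^*$ is a homeomorphism with inverse $\nabla f^*$.*

Expanding the definition of $D$ gives, for $c,x,z\in U$,

$$D(c,x)-D(c,z)=D(z,x)-\langle\nabla f(x)-\nabla f(z),c-z\rangle.\tag{2.1}$$

**Definition 2.2** ([1, Definition 3.1]). *A map $R\colon U\to C\cap U$ is a* Bregman retraction *of $C$ with modulus $\mu\colon(C\cap U)\times U\to\left[0,+\infty\right[$ if the following hold for all $c\in C\cap U$ and $x\in U$:*

(i) *$D(c,Rx)+\mu(c,x)\le D(c,x)$;*

(ii) *if $x_n\to x$, $Rx_n\to y\in U$, and $\mu(c,x_n)\to0$, then $x=y$.*

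The backward projection has modulus $D(\overleftarrow P_Cx,x)$. For $\varepsilon\in\left]0,1\right]$ and $x\in U$, we therefore set

$$\mathcal R_\varepsilon(C,x)=\big\{z\in C\cap U:(\forall c\in C\cap U)\ \ D(c,z)+(1-\varepsilon)D(\overleftarrow P_Cx,x)\le D(c,x)\big\}.\tag{2.2}$$

**Proposition 2.3.**

(i) *Every Bregman retraction $R$ of $C$ satisfies $Rx\in\mathcal R_1(C,x)$.*

(ii) *If $\varepsilon<1$, every selection of $\mathcal R_\varepsilon(C,\cdot)$ is a Bregman retraction with modulus $(1-\varepsilon)D(\overleftarrow P_Cx,x)$.*

(iii) *If $z\in C\cap U$ and $\langle\nabla f(x)-\nabla f(z),c-z\rangle\le\varepsilon D(z,x)$ for all $c\in C$, then $z\in\mathcal R_\varepsilon(C,x)$.*

(iv) *If $z\in\mathcal R_\varepsilon(C,x)$, then $D(\overleftarrow P_Cx,z)\le\varepsilon D(\overleftarrow P_Cx,x)$.*

*Proof.* (i): The modulus is nonnegative. (ii): Only Definition 2.2(ii) needs checking. If the modulus tends to $0$ along $x_n\to x$, then $D(\overleftarrow P_Cx,x)=0$ by continuity, so $x\in C$. Hence $D(x,Rx_n)\le D(x,x_n)\to0$, and $y=x$. (iii): Use (2.1) and $D(z,x)\ge D(\overleftarrow P_Cx,x)$. (iv): Take $c=\overleftarrow P_Cx$ in (2.2). ∎

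**Fact 2.4.**

(i) (Grünbaum's inequality, log-concave form [7, Lemma 5.12]) *Under a log-concave probability density, a half-space whose boundary contains the mean has probability at most $1-1/e$.*

(ii) (Šidák's inequality [16]) *Under a centered Gaussian measure, the probability of a finite intersection of slabs $\{w:|\langle a_i,w\rangle|\le\rho_i\}$ is at least the product of their probabilities.*

Given $x\in X$ and $\tau>0$, let $\nu_\tau$ be the Gaussian measure with mean $x$ and covariance $\tau\operatorname{Id}$.

**Lemma 2.5** (Gaussian centroids). *Let $Q$ be a closed convex set with nonempty interior, and let $z$ be the mean of $\nu_\tau$ conditioned on $Q$. Then $\langle x-z,c-z\rangle\le J\tau$ for all $c\in Q$.*

*Proof.* For $t\in\left]0,1\right]$ we have $c+t(Q-c)\subset Q$. Hence the function
$$t\mapsto t^J\int_Q\exp\Big(-\frac{\|c+t(y-c)-x\|^2}{2\tau}\Big)\,dy$$
attains its maximum over $\left]0,1\right]$ at $t=1$, and its derivative there is nonnegative. If $Y$ has the conditioned law, this says that $\mathbb E\langle Y-x,Y-c\rangle\le J\tau$. The left side equals $\langle z-x,z-c\rangle+\mathbb E\|Y-z\|^2$. ∎

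**Lemma 2.6.** *Let $Q$ be an intersection of $n$ closed half-spaces that contains $q+2\sigma B$, where $\sigma>0$ and $\sigma^2\le\tau$. Then*
$$-\ln\nu_\tau(Q)\le\frac{\|q-x\|^2}{2\tau}+\frac J2\ln\frac\tau{\sigma^2}+\frac n{20}.$$

*Proof.* Let $a_i$ be the unit normals of the half-spaces, and put $S=\{w:(\forall i)\ |\langle a_i,w\rangle|\le2\sigma\}$. Then $q+S\subset Q$. Write $\gamma_\tau$ for the centered Gaussian measure with covariance $\tau\operatorname{Id}$. Since $S=-S$,
$$\nu_\tau(q+S)=e^{-\|q-x\|^2/2\tau}\int_S\cosh\frac{\langle w,q-x\rangle}\tau\,d\gamma_\tau(w)\ge e^{-\|q-x\|^2/2\tau}\gamma_\tau(S).$$
Comparing densities gives $\gamma_\tau(S)\ge(\sigma^2/\tau)^{J/2}\gamma_{\sigma^2}(S)$. Finally, Fact 2.4(ii) gives $\gamma_{\sigma^2}(S)\ge0.954^n\ge e^{-n/20}$. ∎

## 3. Evaluating Bregman retractions

### 3.1. Finitely many queries suffice

In the algorithms below, $Q$ is an intersection of cuts, so $Q\supset C$. To *add a cut* is to intersect $Q$ with it. Since $B\subset C$, every cut (1.5) satisfies

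$$\langle a,y\rangle\ge1.\tag{3.1}$$

For $\rho\in\left]0,1\right[$, consider the following *shrinking loop*: query $z=\overleftarrow P_{(1-\rho)Q}x$; stop if $z\in C$, and otherwise add the cut and repeat. It has two useful properties.

First, after a cut at $z$, the set $(1-\rho)Q$ lies in $\{\langle a,\cdot\rangle\le(1-\rho)\langle a,z\rangle\}$. By (3.1), any two points queried in the loop are thus at least $\rho$ apart. Second, Fact 2.1(ii), applied to the point $(1-\rho)c$, gives

$$(\forall c\in C)\quad\langle\nabla f(x)-\nabla f(z),c-z\rangle\le\frac\rho{1-\rho}\langle\nabla f(x)-\nabla f(z),z\rangle.\tag{3.2}$$

**Proposition 3.1.** *Suppose $0\in U$, $x\in U$, and $\varepsilon\in\left]0,1\right]$. Then a point of $\mathcal R_\varepsilon(C,x)$ can be found with finitely many queries.*

*Proof.* Query $x$, and return it if $x\in C$. Otherwise start from $Q=X$ and run the shrinking loop for $\rho=\frac12,\frac14,\dots$. Stop as soon as a loop ends at a point $z$ for which the right side of (3.2) is at most $\varepsilon D(z,x)$. This $z$ lies in $\mathcal R_\varepsilon(C,x)$ by Proposition 2.3(iii).

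By Fact 2.1, all queried points lie in the compact set $\{y\in U:D(0,y)\le D(0,x)\}$. Hence each loop ends, and the right side of (3.2) tends to $0$ with $\rho$. At the end of each loop, $D(z,x)\ge D(\overleftarrow P_Cx,x)>0$. The stopping test is therefore eventually passed. ∎

### 3.2. An optimal algorithm for the energy

The constants in $O(\cdot)$ are absolute.

**Proposition 3.2.** *Suppose $\|x\|=\kappa\ge2$, $\varepsilon\in\left]0,1\right]$, $\delta\in\left]0,1/16\right]$, and $d:=d_C(x)\ge\delta$. A deterministic algorithm, which need not know $\delta$, finds with $O(\Phi)$ queries a point $z\in C$ such that*

$$(\forall c\in C)\quad\langle x-z,c-z\rangle\le\frac\varepsilon2\|x-z\|^2.\tag{3.3}$$

*Proof.* Put $p=P_Cx$. Note that $d\le\kappa$, and that the projection of $x$ onto any closed convex set containing $0$ has norm at most $\kappa$.

*Step 1:* With $O(\Phi)$ queries, we find $\eta_0$ such that $d/(2\kappa)\le\eta_0\le d$.

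Let $t^*=\min\{t\ge0:x/(1+t)\in C\}$. Then $d\le\kappa t^*$. Also $t^*\le d$, because $x\in C+dB\subset(1+d)C$. A query at $x/(1+2^i)$ decides whether $t^*\le2^i$. The integer $i$ with $2^i<t^*\le2^{i+1}$ satisfies $|i|\le1+\log_2(\kappa/\delta)$. Doubling followed by bisection therefore finds it with $O(\ln\ln(\kappa/\delta))$ queries. This is $O(\Phi)$, since $J\ln(1+K/J)\ge\ln(1+K)$. Take $\eta_0=2^i$.

*Step 2:* For any $m\ge1$, a further $m$ queries produce an intersection $Q$ of at most $m$ cuts and a number $\bar L$ such that $L=d_Q(x)$ satisfies

$$L\le d\le\bar L\le L+20\kappa^2d/m.\tag{3.4}$$

Start with $Q=X$ and $\eta=\eta_0$. At each step, put $y=P_Qx$ and query $y/(1+\eta)$. Halve $\eta$ if this point is in $C$, and otherwise add the cut.

The inequality $d\le L+2\kappa\eta$ holds initially. It persists, because $L$ never decreases and a positive answer shows that $d\le L+\kappa\eta$. By (3.1), a new cut is at distance at least $\eta$ from $y$, so it raises $L^2$ by at least $\eta^2$. On the other hand, $0\le d^2-L^2\le4\kappa d\eta$. Hence at most $4\kappa d/\eta+1\le5\kappa d/\eta$ queries are made with any one value of $\eta$. Summing a geometric series, we see that $\eta\le10\kappa d/m$ after $m$ queries. Take $\bar L=L+2\kappa\eta$.

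*Step 3:* The conclusion holds if $K\le J$.

Apply Step 2 with $m=\lceil80K\rceil$, so that $L\ge(1-\varepsilon/4)d$. Starting from the resulting $Q$, run the shrinking loop for the energy with $\rho=\varepsilon L/(4\kappa)\le1/4$. Each queried point $z$ satisfies
$$(1-\varepsilon/4)d\le L\le\|x-z\|\le\|x-(1-\rho)p\|\le(1+\varepsilon/4)d.$$
Each cut raises $\|x-z\|^2$ by at least $\rho^2$, so there are at most $\varepsilon d^2/\rho^2\le29K$ cuts. At the final point, the right side of (3.2) is at most $\frac43\rho\kappa\|x-z\|\le\frac\varepsilon3\|x-z\|^2$. Thus (3.3) holds. Steps 2 and 3 use $O(K)$ queries, and $K\ln2\le J\ln(1+K/J)$.

*Last step:* The conclusion holds if $\Lambda:=K/J>1$.

Apply Step 2 with $m=J$, so that $d\le\bar L\le21\Lambda d$. Start from the resulting $Q$ and from $\tau=\tau_0:=\kappa^2\bar L^2/J^2$. Repeatedly query the mean $z$ of $\nu_\tau$ conditioned on $Q$, and act as follows:

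- if $z\notin C$, add the cut;
- if $z\in C$ and $2J\tau>\varepsilon\|x-z\|^2$, halve $\tau$;
- otherwise, return $z$.

By Lemma 2.5, a returned point satisfies (3.3). It remains to count the queries.

We have $\varepsilon d^2/J\le\tau_0\le441\Lambda^3\varepsilon d^2/J$, and $\tau$ is halved only when $2J\tau>\varepsilon d^2$. Hence, at all times,

$$\frac{\varepsilon d^2}{4J}\le\tau\le\frac{441\Lambda^3\varepsilon d^2}J,\tag{3.5}$$

and the number $k$ of halvings is at most $\log_2(1764\Lambda^3)$. To bound the number $n$ of cuts added in this step, we follow the potential
$$F=-\ln\nu_\tau(Q)-\frac{d^2}{2\tau}.$$

Initially, the Gaussian tail bound gives $\nu_{\tau_0}(Q)\le e^{-L^2/2\tau_0}$. By (3.4), $d^2-L^2\le40\kappa^2d^2/J\le40J\tau_0$. Thus $F\ge-20J$ at the start.

By Fact 2.4(i), each cut raises $F$ by at least $-\ln(1-1/e)>0.45$.

When $\tau$ is halved, we have $z\in C$. Lemma 2.5 then gives, for every $y\in Q$,
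$$\|y-x\|^2\ge\|z-x\|^2-2J\tau\ge d^2-2J\tau.$$
Consequently,
$$\nu_{\tau/2}(Q)=2^{J/2}\int_Qe^{-\|y-x\|^2/2\tau}\,d\nu_\tau(y)\le2^{J/2}e^{J-d^2/2\tau}\,\nu_\tau(Q).$$
So a halving lowers $F$ by at most $J+\frac J2\ln2<2J$.

For an upper bound on $F$, put $\rho=\varepsilon d/\kappa\le1$, $q=(1-\rho)p$, and $\sigma=\rho/2$. Then $q+2\sigma B\subset C\subset Q$ and $\|q-x\|^2\le(1+\varepsilon)^2d^2\le d^2+3\varepsilon d^2$. Moreover, $\sigma^2=\varepsilon d^2/(4\Lambda J)\le\tau$. Lemma 2.6 and (3.5) now show that, at all times,
$$-20J+0.45n-2Jk\le F\le6J+\frac J2\ln(1764\Lambda^4)+\frac{J+n}{20}.$$
Hence $n=O(J\ln(1+\Lambda))$. The loop ends, and the total number of queries is $O(\Phi)$. ∎

### 3.3. A family of hard sets

We prove the lower bound for a weaker task. Call $z$ *acceptable* for $C$ if

$$z\in C\quad\text{and}\quad\|z-P_Cx\|\le2\sqrt\varepsilon\,d_C(x).\tag{3.6}$$

**Proposition 3.3.** *Suppose $\|x\|=\kappa\ge2$, $\varepsilon\in\left]0,1\right]$, $0<h\le1/4$, and $0<\delta\le h^2$. Suppose a randomized algorithm makes at most $n$ queries and, for every polyhedron $C\supset B$ with $\delta\le d_C(x)\le h$, returns an acceptable point with probability at least $2/3$. Then $n\ge c_0\Phi$, where $c_0>0$ is an absolute constant.*

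*Proof.* Write $x=\kappa e_0$ and $s(y)=\kappa-\langle e_0,y\rangle$. We shall twice draw $C$ at random from a finite family. In each case, by averaging, the algorithm's coin tosses can be fixed so that it succeeds with probability at least $2/3$ over the draw.

*Step 1:* $n\ge1$ and $n\ge c_1\ln\ln(1/\delta)$ for an absolute $c_1>0$.

Put $N=1+\lfloor\log_4(h/\delta)\rfloor$, so that $N\ge\max\{2,\frac12\log_4(1/\delta)\}$. Consider the half-spaces $\{s\ge4^{-i}h\}$ for $0\le i<N$, with the oracle that returns $e_0$ at outside points. An acceptable point for the $i$th half-space has $s(z)\in[4^{-i}h,3\cdot4^{-i}h]$, and these intervals are disjoint. The answers are binary, so there are at most $2^n$ possible outputs. Drawing $i$ uniformly gives $2^n\ge2N/3$, which proves the claim.

Since $J\ln(1+K/J)\le K$, Step 1 proves the proposition when $K<2^{32}$. Assume from now on that $K\ge2^{32}$, and put
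$$m=\min\{J-1,\lfloor2^{-32}K\rfloor\}\quad\text{and}\quad T=\lfloor\log_{256}(K/m)\rfloor-2\ge2.$$

*Step 2:* Construction of the sets.

For $\xi=(\xi^1,\dots,\xi^T)\in(\{-1,1\}^m)^T$, put $b^0=0$ and $b^j=\sum_{k\le j}8^{-k}\xi^k$. On $\mathbb R^m$, define
$$g_j(u)=2^{-j}\|u-b^j\|_\infty-\tfrac14\,16^{-j}\quad\text{and}\quad\psi(u)=\tfrac14\,16^{-T}+\max_{1\le j\le T}g_j(u).$$
For $k>j$ we have $\|b^k-b^j\|_\infty\le8^{-j}/7$. Hence $g_j(b^T)\le-\frac3{28}16^{-j}<g_T(b^T)$ for $j<T$, and so

$$\psi(b^T)=0\quad\text{and}\quad2^{-T}\|u-b^T\|_\infty\le\psi(u)\le\|u\|_\infty+1.\tag{3.7}$$

Furthermore,

$$\|u-b^j\|_\infty\ge8^{-j}\quad\Longrightarrow\quad(\forall k>j)\ \ g_k(u)<g_j(u).\tag{3.8}$$

Indeed, under the hypothesis of (3.8),
$$g_k(u)\le2^{-j-1}\big(\|u-b^j\|_\infty+8^{-j}/7\big)\le2^{-j}\|u-b^j\|_\infty-\tfrac37\,16^{-j}.$$

Extend $e_0$ to an orthonormal family $e_0,\dots,e_m$, and put $v(y)=(\langle e_i,y\rangle)_{i=1}^m$. With
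$$s_0=\frac h2\quad\text{and}\quad\lambda=s_0\min\Big\{\frac{\kappa\,2^{-T}}{2m},\frac1{\sqrt m}\Big\},$$
define the polyhedron

$$C_\xi=\Big\{y\in X:\ s_0+\frac{\kappa\lambda}8\,\psi\Big(\frac{v(y)}\lambda\Big)-s(y)\le0\Big\}.\tag{3.9}$$

It contains $B$, by (3.7) and the inequality $s_0+\kappa/4\le\kappa-1$. Let $p_\xi$ be the point in the span of $e_0,\dots,e_m$ with $s(p_\xi)=s_0$ and $v(p_\xi)=\lambda b^T$. By (3.7), $p_\xi\in C_\xi$, and every $y\in C_\xi$ satisfies

$$s(y)-s_0\ge\frac{\kappa\,2^{-T}}8\|v(y)-\lambda b^T\|_\infty.\tag{3.10}$$

Since $\|b^T\|_1\le m/7$, it follows that, for $y\in C_\xi$,
$$\langle p_\xi-x,y-p_\xi\rangle\ge\Big(\frac{s_0\kappa\,2^{-T}}8-\frac{\lambda m}7\Big)\|v(y)-\lambda b^T\|_\infty\ge0.$$
Thus $p_\xi=P_{C_\xi}x$. Also $\|\lambda b^T\|\le s_0/7$, so $\delta\le s_0\le d_{C_\xi}(x)\le\frac32s_0\le h$.

*Step 3:* If $\xi'$ is obtained from $\xi$ by negating $\xi^T$, then no point is acceptable for both $C_\xi$ and $C_{\xi'}$.

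The points $p_\xi$ and $p_{\xi'}$ differ by $2\lambda8^{-T}$ in each of $m$ coordinates. Suppose $z$ is acceptable for both sets. Then it lies within $3\sqrt\varepsilon s_0$ of both points, and in particular $s(z)-s_0\le3\sqrt\varepsilon s_0$. The triangle inequality and (3.10) give
$$2\lambda8^{-T}\sqrt m\le6\sqrt\varepsilon s_0\quad\text{and}\quad2\lambda8^{-T}\le48\cdot2^T\sqrt\varepsilon s_0/\kappa.$$
If $\lambda=s_0\kappa2^{-T}/(2m)$, the first inequality yields $K/m\le36\cdot256^T$. If $\lambda=s_0/\sqrt m$, the second yields $K/m\le576\cdot256^T$. Both contradict $K/m\ge256^{T+2}$.

*Step 4:* There is an oracle for $C_\xi$ that, for uniformly random $\xi$, reads on average at most two new signs per query.

Given $y$, put $u=v(y)/\lambda$. The oracle reads the signs $\xi_i^j$ in order of increasing $j$. Within level $j$, it proceeds in order of decreasing $|u_i-b_i^{j-1}|$, breaking ties by index. It stops at the first pair $(j,i)$ with $\xi_i^j(u_i-b_i^{j-1})\le0$, or when all signs have been read.

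At such a pair, $|u_i-b_i^j|=|u_i-b_i^{j-1}|+8^{-j}$. This number is at least $8^{-j}$, and it is at least $|u_l-b_l^j|$ for every $l$ that comes later in level $j$. By (3.8), the signs just read therefore determine $\psi(u)$ and a subgradient of $\psi$ at $u$. They also determine the value and a subgradient at $y$ of the convex function in (3.9). If that value is positive, the oracle returns the normalized subgradient, which is nonzero because its $e_0$-component is $1$. Otherwise it confirms that $y\in C_\xi$.

Conditionally on all signs read so far, each previously unread sign stops the scan with probability at least $1/2$. This proves the claim.

*Last step:* Draw $\xi$ uniformly. A sign of level $T$ is read only after all $(T-1)m$ signs of the lower levels. By Step 4 and Markov's inequality, this happens with probability at most $2n/((T-1)m)$. If it does not happen, the run is identical for $\xi$ and $\xi'$, and by Step 3 it fails for one of them. Hence $\frac23\le\frac12+\frac{2n}{(T-1)m}$, and so
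$$n\ge\frac{(T-1)m}{12}\ge\frac m{60}\log_{256}\frac Km.$$
If $m=J-1$, then $m\ge J/2$ and $K/m\ge1+K/J$. Otherwise, $m\ge2^{-33}K\ge2^{-33}J\ln(1+K/J)$ and $\log_{256}(K/m)\ge4$. In both cases, $n$ is at least an absolute multiple of $J\ln(1+K/J)$. Together with Step 1, this completes the proof. ∎

## 4. Main result

Fix $x\in U$, $\varepsilon\in\left]0,1\right]$, and a class $\mathcal C$ of sets satisfying (1.3). We say that $\mathcal R_\varepsilon$ *has cost $\Phi$ on $\mathcal C$, up to a factor $M$*, if both of the following hold.

(a) Some deterministic algorithm returns a point of $\mathcal R_\varepsilon(C,x)$ for every $C\in\mathcal C$, using at most $M\Phi$ queries.

(b) Every randomized algorithm that does so with probability at least $2/3$ for every $C\in\mathcal C$ makes at least $\Phi/M$ queries in the worst case.

**Theorem 4.1** (cost of a Bregman retraction). *There is an absolute constant $M$ with the following properties. Let $x\in U$ with $\|x\|=\kappa\ge2$, let $\varepsilon\in\left]0,1\right]$, and define $\Phi$ by (1.6).*

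(i) *Suppose $f$ is the energy and $0<\delta\le1/16$. Then $\mathcal R_\varepsilon$ has cost $\Phi$, up to the factor $M$, on the class of closed convex sets $C\supset B$ with $d_C(x)\ge\delta$.*

(ii) *Suppose $\nabla f$ is differentiable at $x$ and $\nabla^2f(x)=\operatorname{Id}$. Then there is $h=h(f,x,\varepsilon)\in\left]0,1/4\right]$ such that, whenever $0<\delta\le h^2$, $\mathcal R_\varepsilon$ has cost $\Phi$, up to the factor $M$, on the class of closed convex sets $C\supset B$ with $\delta\le d_C(x)\le h$.*

*In both cases, the lower bound with $\varepsilon=1$ applies to every Bregman retraction, whatever its modulus.*

*Proof.* The last sentence follows from Proposition 2.3(i). Put $d=d_C(x)$ and $p=P_Cx$.

*Step 1:* (i) holds.

The upper bound follows from Propositions 3.2 and 2.3(iii). By Proposition 2.3(iv), every $z\in\mathcal R_\varepsilon(C,x)$ satisfies $\|z-p\|\le\sqrt\varepsilon d$ and is thus acceptable. Proposition 3.3 with $h=1/4$ gives the lower bound.

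We turn to (ii). Below, $o(\cdot)$ refers to $d\to0$ with $f$, $x$, and $\varepsilon$ fixed, and it is uniform in $C$ and in the oracle. For small $d$, the ball $x+4dB$ lies in $U$. Integrating $\nabla f$ along segments gives

$$(\forall y,y'\in x+4dB)\quad D(y,y')=\tfrac12\|y-y'\|^2+o(d^2).\tag{4.1}$$

*Step 2:* For small $d$, every $z\in\mathcal R_\varepsilon(C,x)$ is acceptable.

Put $q=\overleftarrow P_Cx$, so that $D(q,x)\le D(p,x)=d^2/2+o(d^2)$. The convex function $D(\cdot,x)$ vanishes at $x$ and equals $2d^2+o(d^2)$ on the sphere of radius $2d$ about $x$. Hence $\|q-x\|<2d$, and (4.1) yields
$$\|q-p\|^2\le\|q-x\|^2-d^2=o(d^2).$$

By Proposition 2.3(iv), $D(q,z)\le\varepsilon d^2/2+o(d^2)$. By (2.1) and the monotonicity of $\nabla f$, the function $D(q,\cdot)$ is nondecreasing along rays from $q$. Comparison with the sphere of radius $2d$ about $q$ therefore gives $\|z-q\|<2d$. Then (4.1) gives $\|z-q\|^2\le\varepsilon d^2+o(d^2)$. Altogether, $\|z-p\|\le\sqrt\varepsilon d+o(d)$, which implies (3.6) for small $d$.

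*Step 3:* For small $d$, a point of $\mathcal R_\varepsilon(C,x)$ can be found with $O(\Phi)$ queries.

Compute $\eta_0$ as in Step 1 of Proposition 3.2, and put $\rho=\varepsilon\eta_0/(8\kappa)$. Then
$$\frac{\varepsilon d}{16\kappa^2}\le\rho\le\frac{\varepsilon d}{8\kappa}.$$
The point $x'=(1+\rho)x$ has norm at most $2\kappa$. Since $d_C$ is convex and vanishes at $0$, we have $d\le d_C(x')\le9d/8$. Apply Proposition 3.2 to $x'$, with $\varepsilon/4$ in place of $\varepsilon$. With $O(\Phi)$ queries, we obtain $z'\in C$ such that $v=x'-z'$ satisfies

$$(\forall c\in C)\quad\langle v,c-z'\rangle\le\frac\varepsilon8\|v\|^2.\tag{4.2}$$

Taking $c=P_Cx'$ shows that $d\le\|v\|\le\frac87d_C(x')\le2d$. Taking $c=0$ shows that $\|z'\|\le\|x'\|$. Now set
$$w=\frac{z'}{1+\rho}=x-\frac v{1+\rho}\quad\text{and}\quad z=\nabla f^*\Big(\nabla f(x)-\frac v{1+\rho}\Big).$$

By Fact 2.1(iii), $\nabla f^*$ is differentiable at $\nabla f(x)$ with derivative $\operatorname{Id}$. Thus $z$ is defined for small $d$, and $z=w+o(d)$. Since $w+\frac\rho{1+\rho}B\subset C$ and $\rho\ge\varepsilon d/(16\kappa^2)$, it follows that $z\in C\cap U$ for small $d$.

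Next, $\|z'-w\|\le\rho\kappa\le\varepsilon\|v\|/8$. So (4.2) gives, uniformly in $c\in C$,
$$\langle\nabla f(x)-\nabla f(z),c-z\rangle=\frac{\langle v,c-z'\rangle+\langle v,z'-w\rangle+\langle v,w-z\rangle}{1+\rho}\le\frac\varepsilon4\|v\|^2+o(d^2).$$
On the other hand, $D(z,x)=\frac12\|v\|^2+o(d^2)$ by (4.1). Hence Proposition 2.3(iii) applies for small $d$.

*Last step:* Choose $h\le1/4$ so that Steps 2 and 3 are valid whenever $d\le h$. Step 3 gives (a), and Step 2 together with Proposition 3.3 gives (b). ∎

**Remark 4.2** (scope). The lower bounds remain true for compact sets $C\subset2\kappa B$. To see this, intersect the hard sets with $2\kappa B$ and answer a query $y\notin2\kappa B$ by $y/\|y\|$. The projection of $x$ does not change.

The theorem counts queries only. When $K>J$, our algorithm uses exact Gaussian centroids, and we make no claim about their arithmetic cost. For general $f$, the threshold $h$ is not quantified. Beyond it, we have only the finite termination of Proposition 3.1, which assumes $0\in U$.

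## 5. Applications

### 5.1. Iterating retractions

**Application 5.1** (an exact method from separation oracles). Let $(C_i)_{i\in I}$ be finitely many closed convex sets with $U\cap\bigcap_iC_i\ne\varnothing$. Suppose each $C_i$ is given by a separation oracle and by a ball contained in $C_i$ and centered in $U$. Fix $\varepsilon\in\left]0,1\right[$.

After a translation and a rescaling for each $i$, Propositions 3.1 and 2.3(ii) yield Bregman retractions $R_i$ of $C_i$, each evaluated with finitely many queries. Let $y_0\in U$ and $y_{n+1}=R_{\mathrm i(n+1)}y_n$, where the selector $\mathrm i$ takes every value in $I$ infinitely often. By [1, Theorem 4.1], $(y_n)_{n\in\mathbb N}$ converges to a point of $U\cap\bigcap_iC_i$. No error sequence is needed, and the intersection may have empty interior.

### 5.2. How much a retraction saves

**Application 5.2** (retractions versus projections). Let $f$ be the energy, and work under the hypotheses of Theorem 4.1(i). If $J\ge\kappa^2/\varepsilon$, the cost is
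$$\Theta\big(\kappa^2/\varepsilon+\ln\ln(1/\delta)\big).$$
In particular, when $J\ge\kappa^2$, the cheapest Bregman retraction costs $\Theta(\kappa^2+\ln\ln(1/\delta))$ queries, independently of the dimension.

In every dimension, the values of $\Phi$ for $\varepsilon=1$ and $\varepsilon=1/2$ differ by a factor of at most $2$. Allowing an arbitrary modulus thus saves only a constant factor over requiring half the modulus of the projection. By contrast, $P_Cx\in\mathcal R_\varepsilon(C,x)$ for every $\varepsilon$, and $\Phi\to\infty$ as $\varepsilon\to0$. So no bounded number of queries computes the projection itself, even for fixed $J$, $\kappa$, and $\delta$.

**Application 5.3** (negative entropy). Let $f(y)=\sum_j(y_j\ln y_j-y_j)$ on $\mathbb R^J$, and let $x\in\left]0,+\infty\right[^J$. Suppose $C$ is known to contain the ellipsoid $\{y:\sum_j(y_j-o_j)^2/x_j\le r^2\}$.

Move the origin to $o$, use the scalar product $\sum_ju_jv_j/(r^2x_j)$, and replace $f$ by $f/r^2$. This leaves $\mathcal R_\varepsilon(C,x)$ unchanged and makes the Hessian at $x$ the identity. Theorem 4.1(ii) then applies with
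$$\kappa^2=\frac1{r^2}\sum_j\frac{(x_j-o_j)^2}{x_j},$$
provided that $\kappa\ge2$ and $C$ is sufficiently close to $x$. With $\varepsilon=1$, the lower bound covers backward and forward entropic projections, their convex combinations [1, Example 3.15], and every other entropic Bregman retraction.
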